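# Neighborhood VAR at low noise: a sharp threshold for learning Gaussian random coefficients from a transient

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighborhood vector autoregression (NVAR) of Hu, Ranganathan, Shao and Deng regresses each of $p$ time series on its $\tau$ neighbors. We determine how far its estimation error can fall when the noise is small relative to the initial state. We study the model of order one with known neighborhoods, independent $N(0,\rho^2/\tau)$ coefficients with $\rho<1$ fixed, a standard normal initial state, and Gaussian noise of standard deviation $\sigma$. We let $\tau\to\infty$, with $p$ polynomial in $\tau$ and sample size $\tau\ll n\le e^{o(\tau)}$.

On a periodic lattice of any fixed dimension with $p\ge\tau^{1+c}$, there is a threshold at $\sigma=\rho^\tau$, sharp on the exponential scale. At larger noise levels, the optimal relative excess prediction error is $\{\tau-\log\sigma/\log\rho+o(\tau)\}/n$. At smaller noise levels, the optimal estimation error is $\sigma\rho^{-\tau}e^{o(\tau)}$. Least squares attains both. No geometry with neighborhoods of size $\tau$ has a better threshold, and for isolated groups of $\tau$ sensors the threshold is $(\rho/\sqrt e)^\tau$. The main step is to find the exponential order of every singular value of the local Krylov matrices of a non-Hermitian Gaussian band matrix.

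## 1 Introduction

Vector autoregressions in high dimension are usually estimated under structural assumptions. Guo et al. (2016) assume that the coefficient matrix $A$ is banded. Hu et al. (2022) replace the band by neighborhoods defined through a distance matrix. They state the rate $(p/n)^{1/2}$ in Frobenius norm for row-wise least squares, without tracking the neighborhood size $\tau$.

This rate does not involve the noise level. In their simulations, Hu et al. draw $A$ at random and treat $\sigma=0.01$ as a high-signal setting in which exact recovery is the goal. The reported gains are small. In their Table 1, with $p=100$ and radius 4, dividing $\sigma$ by 100 moves the mean spectral error from 0.42 to 0.38. This raises two questions. Could another estimator do much better? How small must the noise be before the rate improves?

If the process starts at zero or from its stationary law, changing $\sigma$ only rescales the data. Any gain must therefore come from the transient left by an initial state that is large relative to the noise. We answer both questions for a standard normal initial state and Gaussian random coefficients, with known neighborhoods of growing size. On a large periodic lattice, the transient is worth $\log\sigma/\log\rho+o(\tau)$ parameters per row, up to the maximum of $\tau$. The order of the error therefore cannot improve until $\sigma$ is exponentially small in $\tau$. We find the exact exponent and show that it depends on the geometry.

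Earlier work treats the two ends of this problem. Without noise, identifiability from one trajectory is a rank condition on the Krylov vectors $A^t\mathbf y(0)$ (Stanhope et al., 2014). With noise, the lower bounds of Simchowitz et al. (2018), Jedra and Proutiere (2019) and Zheng and Cheng (2021) concern processes started at zero. The exponential lower bounds of Tsiamis and Pappas (2021) come from degenerate noise, whereas our noise is isotropic.

Between these ends one needs the singular values of Krylov matrices. Such matrices are known to be ill-conditioned. See Beckermann (2000) for the Hermitian case and Ballarin et al. (2024) for random recurrent networks. Peng and Vempala (2021) and Nie (2022) bound the least singular value of random block Krylov matrices from below, losing at least a polynomial factor for each power of the matrix. A sharp threshold allows a loss of only $1+o(1)$ per power. It also requires this after all coordinates outside one neighborhood have been discarded. Theorem 3 gives such an estimate, and we know of no earlier one.

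Section 2 describes the model and the estimator. Section 3 states the theoretical results. Section 4 relates them to simulation studies, and Section 5 discusses their limitations. The proofs are in the Appendix.

## 2 The Model

Let $d(i,j)$ be a known distance between sensors $i$ and $j$, and let $\mathcal N_i=\{j:d(i,j)\le d_0\}$ for a known radius $d_0$. We assume that $|\mathcal N_i|=\tau$ for all $i$. We observe $\mathbf y(0),\dots,\mathbf y(n)\in\mathbb R^p$ from the NVAR(1) model
$$
\mathbf y(t)=A\mathbf y(t-1)+\mathbf e(t),\qquad A(i,j)=0\ \text{ for } j\notin\mathcal N_i .
$$

### 2.1 Construction of Neighborhood

We obtain exact results for two structures.

**Lattice structure.** The sensors form the torus $(\mathbb Z/\Lambda\mathbb Z)^m$ with the city-block distance, and $d_0$ is an integer. The dimension $m\ge1$ is fixed, and $p=\Lambda^m\ge\tau^{1+c}$ for a fixed $c>0$. For $m=1,2$, these are periodic versions of the banded and block-banded designs of Hu et al.

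**Group structure.** The sensors split into groups of size $\tau$, and $\mathcal N_i$ is the group containing $i$. The unrestricted VAR is the case $p=\tau$.

### 2.2 Parameter Estimation

Let $\mathbf a_i\in\mathbb R^\tau$ hold the free entries of row $i$ of $A$. Let $X_i$ be the $n\times\tau$ matrix with rows $\mathbf y(t)|_{\mathcal N_i}$, $0\le t<n$, and let $\mathbf y_i=(y_i(1),\dots,y_i(n))^T$. The least squares estimator $\hat A$ has rows
$$
\hat{\mathbf a}_i=(X_i^TX_i)^{-1}X_i^T\mathbf y_i .
$$
Besides the Frobenius and spectral norms, we use the loss
$$
\mathcal L(\tilde A)=p^{-1}\operatorname{tr}\{(\tilde A-A)\Gamma(\tilde A-A)^T\},\qquad \Gamma=\sum_{t\ge0}A^t(A^t)^T .
$$
For isotropic noise, this is the relative excess mean squared error of one-step prediction on an independent stationary copy of the process. We set $\mathcal L=\infty$ if $A$ is unstable, an event whose probability will tend to zero.

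## 3 Theoretical Properties of Estimation at Low Noise

All limits are taken as $\tau\to\infty$, under the following conditions.

- *Condition 1.* $A=\rho G$, where $\rho\in(0,1)$ is fixed and the entries $G(i,j)$, $j\in\mathcal N_i$, are independent $N(0,1/\tau)$.
- *Condition 2.* The vectors $\mathbf y(0)\sim N(0,I_p)$ and $\mathbf e(t)\sim N(0,\sigma^2I_p)$ are independent of each other and of $A$.
- *Condition 3.* $\log p=O(\log\tau)$, $n/\tau\to\infty$, and $\log n=o(\tau)$.
- *Condition 4.* $\tau^{-1}\log(1/\sigma)\to\alpha\in[0,\infty)$.

Probabilities include the draw of $A$, and competing estimators may use $\rho$ and $\sigma$. By Lemma 1, $A$ satisfies the stability condition of Hu et al. (their Condition 1) with probability tending to one.

For $x\in[0,1]$, with $0\log0=0$, define
$$
f(x)=\begin{cases}x\log(1/\rho)&\text{for the lattice structure},\\[2pt] x\log(1/\rho)+\tfrac12\{x+(1-x)\log(1-x)\}&\text{for the group structure}.\end{cases}
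$$
This function is continuous and strictly increasing. Put $\alpha_c=f(1)$. The critical noise level $e^{-\alpha_c\tau}$ equals $\rho^\tau$ on lattices and $(\rho/\sqrt e)^\tau$ for groups.

**Theorem 1.** *Assume Conditions 1–4 and one of the two structures. Let $\alpha\le\alpha_c$ and $\beta=f^{-1}(\alpha)$.*

1. *Least squares satisfies $n\mathcal L(\hat A)/\tau\to1-\beta$ in probability.*
2. *For every estimator $\tilde A$ that vanishes outside the neighborhoods and every $\epsilon>0$,*
$$\Pr\{n\mathcal L(\tilde A)/\tau\ge1-\beta-\epsilon\}\to1 .$$
3. *There is $c_\rho>0$ such that every estimator satisfies, with probability tending to one,*
$$\|\tilde A-A\|_2\ge p^{-1/2}\|\tilde A-A\|_F\ge c_\rho\{(1-\beta)\tau/n\}^{1/2}.$$

For $\alpha<\alpha_c$, lower noise thus improves only the constant. If $\sigma$ is polynomially small in $\tau$, then $\beta=0$ and even the constant in the prediction loss is unchanged. Beyond the threshold the error is exponentially small.

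**Theorem 2.** *Assume Conditions 1–4 and one of the two structures, and let $\alpha>\alpha_c$. In either the Frobenius or the spectral norm,*
$$\tau^{-1}\log\|\hat A-A\|\to-(\alpha-\alpha_c)\quad\text{in probability}.$$
*For every estimator $\tilde A$ and every $\epsilon>0$, $\Pr\{\tau^{-1}\log\|\tilde A-A\|\ge-(\alpha-\alpha_c)-\epsilon\}\to1$.*

Both theorems rest on a result about the noiseless design. Let $M_i$ be the $n\times\tau$ matrix with rows $(A^t\mathbf y(0))|_{\mathcal N_i}$, $0\le t<n$. Write $s_1\ge s_2\ge\cdots$ for singular values.

**Theorem 3.** *Assume Conditions 1–3 and one of the two structures. Then*
$$\max_{i\le p}\ \max_{j\le\tau}\ \big|\tau^{-1}\log s_j(M_i)+f(j/\tau)\big|\to0\quad\text{in probability}.$$
*For the lattice structure, the left side is $O_p(1/\log\tau)$.*

The proofs also show that no geometry is more favorable than a lattice.

**Corollary 1.** *Assume Conditions 1–4. For any distance matrix whose neighborhoods all have size $\tau$, the lower bounds for arbitrary estimators in Theorems 1 and 2 hold with $f(x)=x\log(1/\rho)$.*

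The difficult part is the lower bound on $s_j(M_i)$ for lattices. Each time step reveals one direction in every row of $A$. Conditioning step by step therefore loses a factor $(1-t/\tau)^{1/2}$ at time $t$. For groups this loss is real, and it accumulates to $e^{-\tau/2+o(\tau)}$.

To avoid it on lattices, we bound the numerical rank of a local Krylov matrix from below by that of a Jacobian. Because signals spread on a lattice, this Jacobian contains a delayed copy of another local Krylov matrix, together with almost one new direction for each step of delay. Iterating this comparison gives the sharp exponent.

## 4 Implications for Simulation Studies

We report no new simulations. The following numbers evaluate the limiting formulas and are only indicative at small $\tau$.

The planar lattice design of Hu et al. has interior neighborhoods of size $\tau=5,13,25,41$. For $\rho=0.3$, the critical levels $\rho^\tau$ are about $2\times10^{-3}$, $2\times10^{-7}$, $8\times10^{-14}$ and $4\times10^{-22}$. At $\sigma=0.01$, the transient is worth about four parameters per row. Hu et al. do not state their initial condition, so we do not claim to reproduce their tables. A study that varies $\sigma$ should report how the process is started, since the whole effect of $\sigma$ on least squares comes from that choice.

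## 5 Discussion

Under Conditions 1–4, on lattices and for groups, least squares already makes asymptotically optimal use of a high signal-to-noise ratio. The obstacle to exact recovery is the conditioning of the transient. Neighborhood size alone does not determine this conditioning: the critical noise level on a lattice is $e^{\tau/2}$ times that for isolated groups.

### 5.1 Limitations

The exact constants are averages over Gaussian coefficients, and the upper bounds are not claimed for every fixed $A$. The proofs do not cover uniformly distributed coefficients, lattices with boundary, unequal neighborhood sizes, higher lag orders, or selection of $d_0$. They locate the threshold up to a factor $e^{o(\tau)}$ and do not give the width of the transition.

## Appendix A. Supplementary Material

Throughout, $\tau$ is large and "whp" means with probability tending to one. The letter $C$ denotes constants free of $\tau$. Unmarked norms are Euclidean or spectral, and $e_1$ is the first coordinate vector. We write $\operatorname{rk}(M,\lambda)$ for the number of singular values of $M$ exceeding $\lambda$. Set
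$$
\ell=\lceil\log\tau\rceil,\qquad k=\ell^{10m+40},\qquad L=k/\ell^2,\qquad T=2\tau,
$$
taking $m=1$ if the structure is not a lattice. Note that $\log p\asymp\ell$ and that $\|\mathbf y(0)\|\le p$ whp.

Let $H$ be a $\tau\times\tau$ matrix of independent $N(0,1/\tau)$ entries. Besides standard Gaussian concentration, we use the following facts.

- **(F1)** (Anderson, 1955.) If $Z$ is centered Gaussian and $x$ is fixed, any seminorm of $Z+x$ is stochastically at least that of $Z$.
- **(F2)** (Carbery and Wright, 2001.) A nonzero polynomial $P$ of degree at most $d$ in independent standard normals satisfies $\Pr\{|P|\le\epsilon(EP^2)^{1/2}\}\le Cd\epsilon^{1/d}$.
- **(F3)** (Householder reduction; see Edelman and Rao, 2005.) For a unit vector $u$ independent of $H$, there is an orthogonal $O$ with $Oe_1=u$ such that $O^THO$ has independent entries. They are $N(0,1/\tau)$ on and above the diagonal, $b_r\sim\chi_{\tau-r}/\sqrt\tau$ at $(r+1,r)$, and zero elsewhere.
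- **(F4)** (Bai and Yin, 1986.) For fixed $r$, $\|H^r\|\le r+1+o_p(1)$.
- **(F5)** (Tropp, 2012.) Suppose a $\tau\times\tau$ matrix has independent centered normal entries whose variances sum to at most $v$ in each row and column. Then its norm exceeds $x$ with probability at most $2\tau e^{-x^2/(2v)}$.

### A.1 Proof of Theorem 1

Let $S_i=X_i^TX_i/\sigma^2$. The prior and the likelihood both factor over rows. Given the data, the $\mathbf a_i$ are therefore independent $N(\bar{\mathbf a}_i,V_i)$, where
$$
V_i=(S_i+\tau\rho^{-2}I)^{-1},\qquad \hat{\mathbf a}_i-\bar{\mathbf a}_i=\tau\rho^{-2}S_i^{-1}\bar{\mathbf a}_i. \tag{1}
$$

*The design.* Write $\mathbf y(t)=A^t\mathbf y(0)+\sigma\mathbf w(t)$, and correspondingly $X_i=M_i+\sigma\Xi_i$. Condition on an $A$ with $\|A^t\|\le C\delta^t$, as in Lemma 1. Then $I\preceq\Gamma\preceq C_\rho I$, and $\operatorname{cov}\mathbf w(t)\to\Gamma$ geometrically.

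For a unit vector $v$, the Gaussian sequence $v^T\mathbf w(t)$ has covariance matrix of norm at most $(\sum_t\|A^t\|)^2\le C$. Apply Bernstein's inequality for weighted $\chi^2$ sums on a $1/4$-net of the unit sphere of $\mathbb R^{\mathcal N_i}$. It shows that the Gram matrix of any given $n'\ge\tau$ rows of $\Xi_i$ is within $C\sqrt{n'\tau}$ of its mean, with probability at least $1-e^{-\tau}$.

Split $S_i=S_i'+S_i''$ into the times before and after $C_0\tau$. Choose the constant $C_0\ge1$ so large that the later rows of $M_i/\sigma$ have total norm at most one whp. Let $\Gamma_i$ be the principal submatrix of $\Gamma$ on $\mathcal N_i$. Then whp, uniformly in $i$ and $j$,
$$
\|\Xi_i\|\le C\sqrt n,\qquad \|S_i''-n\Gamma_i\|=o(n),\qquad s_j(S_i')^{1/2}=s_j(M_i)/\sigma+O(\sqrt\tau). \tag{2}
$$

The eigenvalues of $V_iS_i''$ are $1/(1+\theta_j)$, where the $\theta_j$ are the eigenvalues of $(S_i'')^{-1}(S_i'+\tau\rho^{-2}I)$. By (2), $\theta_j\asymp\{s_j(S_i')+\tau\}/n$. Fix $\eta>0$. Theorem 3 and Condition 3 give $\theta_j\to\infty$ uniformly for $j\le(\beta-\eta)\tau$, and $\theta_j\to0$ uniformly for $j\ge(\beta+\eta)\tau$. Hence
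$$
\sum_i\operatorname{tr}(V_iS_i'')=\{1-\beta+o_p(1)\}\,p\tau. \tag{3}
$$

*The loss.* For $\tilde A$ vanishing outside the neighborhoods, put
$$Q(\tilde A)=\sum_i(\tilde{\mathbf a}_i-\mathbf a_i)^TS_i''(\tilde{\mathbf a}_i-\mathbf a_i).$$
By (2), $Q(\tilde A)=\{1+o_p(1)\}np\,\mathcal L(\tilde A)$ uniformly in $\tilde A$.

Let $\bar A$ be the posterior mean. Given the data, $Q(\bar A)$ is a sum of $p\tau$ independent $\chi_1^2$ variables with weights in $[0,1]$. Its mean is (3) and its variance is at most $2p\tau$. So $Q(\bar A)/(p\tau)\to1-\beta$ in probability. By (F1), $Q(\tilde A)$ is conditionally stochastically at least $Q(\bar A)$. This proves part 2.

By (1) and (2), whp
$$\sum_i\|(S_i'')^{1/2}(\hat{\mathbf a}_i-\bar{\mathbf a}_i)\|^2\le C\tau^2\|\bar A\|_F^2/n .$$
Since $E\|\bar A\|_F^2\le E\|A\|_F^2\le p$, the right side is $o_p(p\tau)$. The triangle inequality gives part 1.

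Part 3 is trivial if $\beta=1$. Otherwise, set the entries of $\tilde A$ outside the neighborhoods to zero, which can only reduce the Frobenius error. Then use part 2 and $\Gamma\preceq C_\rho I$. $\square$

### A.2 Proof of Theorem 2

The bound $\|\Xi_i\|\le C\sqrt n$ in (2) does not depend on $\alpha$. With Theorem 3 it gives, uniformly in $i$,
$$
s_\tau(S_i)^{1/2}=s_\tau(M_i)/\sigma+O_p(\sqrt n)=\exp[\{\alpha-\alpha_c+o_p(1)\}\tau].
$$
The least squares formula gives
$$\|\hat A-A\|_F^2\le\sum_{t=1}^n\|\mathbf e(t)/\sigma\|^2\Big/\min_is_\tau(S_i).$$
The numerator is $O_p(np)$, and $np=e^{o(\tau)}$. This proves the upper bound.

Given the data, the component of $\mathbf a_1$ along the top eigenvector of $V_1$ is normal with variance $\{s_\tau(S_1)+\tau\rho^{-2}\}^{-1}$. Any estimator misses it by at least $1/\tau$ standard deviations, with conditional probability at least $1-1/\tau$. This proves the lower bound. $\square$

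### A.3 Proof of Theorem 3 and Corollary 1

**Upper bound for every geometry.** Delete the first $j-1$ rows of $M_i$ and apply Lemma 1. Whp, for all $i$ and $j$,
$$
s_j(M_i)\le\sum_{t\ge j-1}\rho^tp^{2+t/k}\le\rho^je^{C\tau/\ell}.
$$
The lower bounds in Sections A.1 and A.2 use only upper bounds on $s_j(M_i)$. This proves Corollary 1.

**Lower bound on lattices.** Let $d_1=\lfloor d_0/\ell^5\rfloor$. For a site $x$, define its *cell* and *window* by
$$
U_x=x+\{0,\dots,d_1-1\}^m,\qquad W_x=\{w:d(w,x)\le d_0-md_1\}.
$$
Then $W_x\subset\mathcal N_u$ for every $u\in U_x$, and $|W_x|=\tau\{1-O(\ell^{-5})\}$.

We use three further objects, here and in Appendix B.

- For a set $W$ of sites, $K_W$ is the $T\times|W|$ matrix with rows $(A^t\mathbf y(0))|_W$, $0\le t<T$.
- $E(W,\lambda)\subset\mathbb R^W$ is the orthogonal complement of the right singular vectors of $K_W$ with singular values above $\lambda$.
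- For a vector $v$ held fixed, $J_v$ is the Jacobian of $(v^TA^t\mathbf y(0))_{0\le t<T}$ with respect to $\mathbf y(0)$ and the free entries of $A$.

We work on the events of Lemmas 1 and 4, with $\|\mathbf y(0)\|\le p$. We also assume the conclusion of Lemma 2 for all windows and neighborhoods, at the at most $\tau$ deterministic thresholds used below. All of this holds whp.

*Long steps.* Let $\tau_1=\lfloor|W_x|-\tau/\ell^3\rfloor$ and $\lambda_h=(\rho^ke^{-C_1L\ell})^h$, with $C_1$ a large constant. We claim that for all $x$,
$$
\operatorname{rk}(K_{W_x},\lambda_h)\ge\min\{h(k-2L),\tau_1\},\qquad 0\le h\le\lceil\tau_1/(k-2L)\rceil. \tag{4}
$$
The case $h=0$ is trivial. Assume (4) for $h$, and suppose $\operatorname{rk}(K_{W_x},\lambda_{h+1})<\tau_1$. Then $E(W_x,\lambda_{h+1})$ has dimension at least $\tau/\ell^3$. Lemma 4 supplies a unit vector $v$ in this space and a cell $U_c$. Lemmas 2 and 5 give
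$$
\operatorname{rk}(K_{W_x},\lambda_{h+1})\ge\operatorname{rk}(J_v,p^C\lambda_{h+1})\ge\operatorname{rk}(K_{W_c},\lambda_h)+k-2L .
$$
This proves (4). Take $h=\lceil j/(k-2L)\rceil$ and use $W_i\subset\mathcal N_i$. We obtain $s_j(K_{\mathcal N_i})\ge\rho^je^{-C\tau/\ell}$ for all $i$ and all $j\le\tau_1$.

*Single steps.* Suppose $\operatorname{rk}(K_{\mathcal N_u},\lambda)\ge j$ for all $u$, where $j<\tau$. Put $\lambda'=\lambda e^{-C_2\ell^2}$, with $C_2$ a large constant. If $\operatorname{rk}(K_{\mathcal N_i},\lambda')<\tau$, choose a unit vector $v\in E(\mathcal N_i,\lambda')$ and a site $u$ with $|v(u)|>1/p$. Apply Lemma 2, and Lemma 5 with $q=0$, $U=\{u\}$ and $W'=\mathcal N_u$. They give $\operatorname{rk}(K_{\mathcal N_i},\lambda')\ge j+1$. So this inequality holds for all $i$.

Starting from the last threshold in (4), we need $\tau-\tau_1\le2\tau/\ell^3$ single steps. Together they cost a factor $e^{-C\tau/\ell}$. Every threshold used is at least $\rho^\tau e^{-C\tau/\ell}\ge\rho^{3\tau/2}$, as Lemma 5 requires. Since $K_{\mathcal N_i}$ is a submatrix of $M_i$, we conclude that $s_j(M_i)\ge\rho^je^{-C\tau/\ell}$ for all $j\le\tau$.

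**Groups.** Apply (F3) in each group, with $u$ the direction of its initial state. The norms of these initial states are all of order $\sqrt\tau$ whp. Put $g_j=b_1\cdots b_{j-1}$. These are the Gram–Schmidt heights of the normalized Krylov sequence. Ballarin et al. (2024) use a similar product as an approximation to such heights. We show that they also determine the singular values.

Chi-square tail bounds give $|\log(\chi_\nu^2/\nu)|\le C\ell/\sqrt\nu$ with probability at least $1-p^{-3}$. So whp, uniformly over $j$ and over groups,
$$
\log g_j=\tfrac12\sum_{r<j}\log(1-r/\tau)+o(\tau),\qquad\text{that is,}\qquad \rho^jg_j=e^{-\tau f(j/\tau)+o(\tau)}. \tag{5}
$$
For $q=\lfloor\sqrt\tau\rfloor$, we have
$$Eb_r^{2q}=\tau^{-q}\prod_{s=0}^{q-1}(\tau-r+2s)\le e^{q(q-r)/\tau}.$$
Hence $E(g_{j+h}/g_j)^{2q}\le\exp[q\{1-h^2/(4\tau)\}]$. By Markov's inequality, whp in every group,
$$
(g_{j+h}/g_j)^2\le e^{2-h^2/(4\tau)}\qquad\text{for } 1\le j\le j+h\le\tau. \tag{6}
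$$

Let $\Delta=\operatorname{diag}(g_j)$. Then $\Delta^{-1}O^THO\Delta=\mathsf S+\mathsf V$, where $\mathsf S$ is the lower shift and $\mathsf V$ is upper triangular. Given the $b_r$, the entries of $\mathsf V$ are independent centered normals. By (6), their variances sum to at most $C\tau^{-1/2}$ in each row and column. By (F5), whp $\|\mathsf V\|\le\tau^{-1/5}$ in every group.

Let $\mathsf Q$ have columns $(\mathsf S+\mathsf V)^te_1$, $0\le t<\tau$. It is upper triangular with unit diagonal. For $x$ supported on the first $j<\tau$ coordinates, $\mathsf Q^{-1}(\mathsf S+\mathsf V)x=\mathsf S\mathsf Q^{-1}x$. Therefore, for $a\in\mathbb R$,
$$
\mathsf Q^{-1}(ae_1+\mathsf Sx)=ae_1+\mathsf S\mathsf Q^{-1}x-\mathsf Q^{-1}\mathsf Vx .
$$
Let $\mu_j\ge1$ be the norm of $\mathsf Q^{-1}$ on the first $j$ coordinates. The first two terms on the right are orthogonal, and $\mathsf Vx$ is supported on those coordinates. So $\mu_{j+1}\le(1+\|\mathsf V\|)\mu_j$, which gives $\|\mathsf Q^{-1}\|=e^{o(\tau)}$.

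Up to a rotation and a factor $e^{o(\tau)}$, the matrix $M_i^T$ has columns $\rho^t\Delta(\mathsf S+\mathsf V)^te_1$. By (6), its leading $j\times j$ block has least singular value at least $\rho^jg_je^{-o(\tau)}$. Deleting its first $j-1$ rows leaves only the columns with $t\ge j-1$, whose total norm is at most $\rho^jg_je^{o(\tau)}$. Thus $s_j(M_i)=\rho^jg_je^{o(\tau)}$, and (5) completes the proof. $\square$

## Appendix B. Technical Lemmas

Conditions 1–3 are assumed throughout.

**Lemma 1.** *For any distance matrix with neighborhoods of size $\tau$, whp*
$$\|G^t\|\le p^{1+t/k}\quad\text{and}\quad\|A^t\|\le C\delta^t\qquad\text{for all }t\ge0,$$
*where $C$ and $\delta<1$ depend only on $\rho$.*

*Proof.* We use a comparison in the manner of Bandeira and van Handel (2016). For any word $w$ in a matrix and its transpose,
$$
E\operatorname{tr}w(G,G^T)\le(p/\tau)\,E\operatorname{tr}w(H,H^T). \tag{7}
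$$
Indeed, each Wick pairing glues the indices into a connected graph, say with $\nu$ vertices. A spanning tree shows that it has at most $p\tau^{\nu-1}$ admissible labelings for $G$. It has exactly $\tau^\nu$ for $H$.

For $r\le k$, (7) gives $E\|G^r\|_F^2\le pE\|H^re_1\|^2$. By (F3), $\|H^re_1\|\le\|H_0\|^r$, where $H_0$ is the leading $(k+1)\times(k+1)$ block of the reduced matrix. Each entry of $H_0$ differs from that of the shift by $O(\sqrt{k/\tau})$ in $L^{2k}$. Hence
$$E\|H^re_1\|^2\le(1+Ck^{5/2}\tau^{-1/2})^{2k}\le2 .$$
By Markov's inequality, whp $\|G^r\|\le p$ for all $r\le k$. Submultiplicativity gives the first bound.

Now fix $r$. By (F4), the set $\{\|H\|\le3,\ \|H^r\|\le r+2\}$ has probability at least $1/2$. By Gaussian isoperimetry, the Frobenius distance $Y$ from $H$ to this set satisfies $\Pr(Y>x)\le e^{-\tau x^2/2}$. Also $\|H^r\|\le r+2+(3+Y)^r-3^r$. With $q=\ell^2$, (7) gives
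$$E\|G^r\|^{2q}\le pE\|H^r\|^{2q}\le p\{r+2+o(1)\}^{2q}.$$
So $\|G^r\|\le r+3$ whp. Use this for $r=1$ and for an $r$ with $\rho^r(r+3)<1$. $\square$

The next lemma is a quantitative form of an observation that goes back to Flanders (1962): at a point of maximal rank, the derivative of a matrix maps its kernel into its range. Related anti-concentration arguments appear in Kane (2012) and Nie (2022).

**Lemma 2.** *Fix $\lambda>0$ and a set $W$ with $|W|\le\tau$. With probability at least $1-p^{-3}$, every unit vector $v\in E(W,\lambda)$ satisfies*
$$\operatorname{rk}(J_v,p^C\lambda)\le\operatorname{rk}(K_W,\lambda).$$
*The constant $C$ does not depend on $\lambda$ or $W$.*

*Proof.* Let
$$\mathcal K=\begin{pmatrix}0&K_W\\K_W^T&0\end{pmatrix},\qquad\mathcal R=(\mathcal K-\mathrm i\lambda I)^{-1}.$$
Let $\partial$ denote differentiation in one of the $p+p\tau$ Gaussian variables in $(\mathbf y(0),A)$. As functions of that variable, the real and imaginary parts of each entry of $\mathcal R$ are rational of degree $O(\tau^2)$ and bounded by $1/\lambda$. Each has $O(\tau^2)$ monotone pieces, so its total variation is $O(\tau^2/\lambda)$.

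The variable has density at most $C\sqrt\tau$. Each entry of $\partial\mathcal R$ therefore has expected modulus $O(\tau^{5/2}/\lambda)$. By Markov's inequality, with probability at least $1-p^{-3}$, we have $\|\partial\mathcal R\|\le p^{C'}/\lambda$ for all the variables at once.

Let $\mathcal V$ be the span of the left singular vectors of $K_W$ with singular values above $\lambda$. Take unit vectors $\psi\perp\mathcal V$ and $v\in E(W,\lambda)$, so that $\|K_W^T\psi\|\le\lambda$ and $\|K_Wv\|\le\lambda$. The identity
$$\partial\mathcal K=-(\mathcal K-\mathrm i\lambda I)(\partial\mathcal R)(\mathcal K-\mathrm i\lambda I)$$
gives $|\psi^T(\partial K_W)v|\le2p^{C'}\lambda$. The vectors $(\partial K_W)v$ are the columns of $J_v$. So $J_v$ is within $p^C\lambda$ of a matrix whose range lies in $\mathcal V$. $\square$

For a power series, $\|\cdot\|$ denotes the Euclidean norm of the coefficients. It equals the normalized $L^2$ norm on the unit circle.

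**Lemma 3.** *Fix $R_0>1$ and let $\Theta\ge1$. Suppose $F$ is analytic near the disc $|\zeta|\le R_0$, with $|F|\le e^\Theta$ on that disc and $\max_{|\zeta|\le1}|F|\ge e^{-\Theta}$. Then every polynomial $P$ of degree less than $T$ satisfies*
$$\|FP\|\ge(T+\Theta)^{-C\Theta}\|P\|,$$
*where $C$ depends only on $R_0$.*

*Proof.* Choose $|\zeta_0|\le1$ with $|F(\zeta_0)|\ge e^{-\Theta}$, and put $R_1=\sqrt{R_0}$. Consider the zeros of $F$ in $|\zeta|\le R_1$. Their Blaschke factors for the disc of radius $R_0$ have moduli bounded away from one at $\zeta_0$. So there are $\nu\le C\Theta$ such zeros.

Write $F=\Pi F_1$, where $\Pi$ is the monic polynomial with these zeros. The maximum principle gives $|F_1|\le e^{C\Theta}$ on $|\zeta|\le R_0$, and $|F_1(\zeta_0)|\ge e^{-C\Theta}$. Apply Harnack's inequality to $C\Theta-\log|F_1|$ on $|\zeta|<R_1$. It gives $|F_1|\ge e^{-C'\Theta}$ on the unit circle.

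Finally, $\|(\zeta-a)P\|\ge\|P\|/(\deg P+1)$ for every complex $a$ and every polynomial $P$. To see this, solve for the coefficients of $P$ from the top if $|a|\le1$, and from the bottom otherwise. Applying this inequality $\nu$ times proves the lemma. $\square$

For a vector $v$, write $z_r=(G^T)^rv$. Let $Z_q(v,U)$ be the matrix with columns $z_0|_U,\dots,z_q|_U$. The next lemma is where spreading on the lattice is used.

**Lemma 4.** *For the lattice structure, the following holds whp. For every $x$ and every subspace $E\subset\mathbb R^{W_x}$ of dimension at least $\tau/\ell^3$, there are a unit vector $v\in E$ and a cell $U_c$ with*
$$\operatorname{rk}\{Z_k(v,U_c),e^{-L}\}\ge k+1-L .$$

*Proof.* We treat $W=W_0$. Apart from the event of Lemma 1, the events below fail with probability $o(1/p)$, so a union bound covers all $x$. Only sites within distance $O(kd_0)=o(\Lambda)$ of the origin are involved, and we identify them with points of $\mathbb Z^m$. Set
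$$
L_0=k/\ell^5,\qquad R=\ell^6,\qquad j_*=\ell^{5m+8},\qquad r_j=6jR\ \ (1\le j\le j_*),\qquad r_*=r_{j_*}.
$$

*Step 1: outside a small subspace, signals reach many distant places.* Let $W^\pm=\{w\in W:\pm w_1>0\}$, and define the fronts
$$\mathcal F_j=(W^++r_jd_0e_1)\cup(W^--r_jd_0e_1).$$
If $v$ is supported on $W$, then $z_r$ vanishes on $\mathcal F_j$ for $r<r_j$. Distinct fronts are at distance at least $(6R-1)d_0$.

Let $\Phi_j$ be the square submatrix of $(G^T)^{r_j}$ with rows $\mathcal F_j$ and columns $W^+\cup W^-$. Then $\det(\tau^{r_j/2}\Phi_j)$ is a polynomial in independent standard normals, with integer coefficients and degree at most $r_*\tau$. It is nonzero: if $G^T$ shifts each site by $\pm d_0e_1$ according to the sign of its first coordinate, then $\Phi_j$ is a permutation matrix. Its top-degree Hermite component shows that its second moment is at least one.

By (F2), $|\det\Phi_j|\ge e^{-Cr_*\tau\ell}$ with probability at least $1-p^{-3}$. Since $\|\Phi_j\|\le p^2$, at most $Cr_*\tau\ell/L_0$ singular values of $\Phi_j$ are below $e^{-L_0}$. Summed over $j$, this count is $O(\tau/\ell^{12})$. Also $|W\setminus(W^+\cup W^-)|=O(\tau/d_0)$. So there is a subspace $E_0\subset\mathbb R^W$ of codimension less than $\tau/\ell^3$ on which
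$$
\big\|z_{r_j}|_{\mathcal F_j}\big\|\ge e^{-L_0}\|v\|\qquad\text{for all }j\le j_*. \tag{8}
$$

*Step 2: a large deviation bound for fixed $v$.* For a set $S$ of sites, let $h_r(S)$ be the distance from $z_r|_S$ to the span of $z_0|_S,\dots,z_{r-1}|_S$. The set function $h_r(\cdot)^2$ is monotone and superadditive over disjoint sets.

We use Gaussian conditioning as in Bolthausen (2014) and Bayati and Montanari (2011). By induction on $r$, conditioning on $z_0,\dots,z_{r-1}$ leaves the rows of $G^T$ independent. It fixes the component of row $u$ in the span of $z_0|_{\mathcal N_u},\dots,z_{r-2}|_{\mathcal N_u}$, and leaves the law of the orthogonal component unchanged. So the $z_r(u)$ are conditionally independent normals with variances $h_{r-1}(\mathcal N_u)^2/\tau$.

Consider the disjoint cells $U_c$ with $c\in d_1\mathbb Z^m$ and $|c|_1\le3kd_0$. There are $\ell^{O(1)}$ of them. Each has size $\tau_0=d_1^m\asymp\tau/\ell^{5m}$. For $1\le r\le k$, define
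$$
\omega_r(c)=\frac{h_r(U_c)^2}{(\tau_0/\tau)\min_{u\in U_c}h_{r-1}(\mathcal N_u)^2},
$$
with $\omega_r(c)=1$ if the denominator vanishes. Given the past, these variables are independent over $c$. By (F1), each is stochastically at least $\chi^2_{\tau_0-k}/\tau_0$ when its denominator is positive.

Let $\gamma=\ell^{-5}$ and $s=\lfloor\gamma\tau_0/8\rfloor$. Define the *cost*
$$\mathcal C(v)=\sum_{r,c}\{-\log\omega_r(c)-\gamma\}_+ .$$
We have
$$E(\chi^2_{\tau_0-k}/\tau_0)^{-s}\le\{\tau_0/(\tau_0-k-2s)\}^s\le e^{s\gamma}.$$
So each summand of the cost has conditional moment generating function at most 2 at $s$. Hence $Ee^{s\mathcal C(v)}\le\exp(\ell^{O(1)})$.

Fix an $e^{-2L}$-net of the unit sphere of $\mathbb R^W$ with at most $e^{3L\tau}$ points. With probability at least $1-e^{-\tau}$, every net point $v'$ satisfies
$$
\mathcal C(v')\le5L\tau/s\le CL\ell^{5m+5}=Cj_*L_0. \tag{9}
$$

*Step 3: one place retains the signal.* Given $E$, choose a unit vector $v\in E\cap E_0$ and a nearest net point $v'$. In this step $z_r$, $h_r$ and $\omega_r$ refer to $v'$.

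By (8) and Lemma 1, each $\mathcal F_j$ contains a site $w$ with $|z_{r_j}(w)|\ge e^{-2L_0}$. All earlier iterates vanish at $w$. So the cell $U_{c_j}$ containing $w$ satisfies
$$h_{r_j}(U_{c_j})\ge e^{-2L_0}.$$

Write $c\sim c'$ if $|c-c'|_1\le d_0-md_1$, allowing $c=c'$. Then $U_{c'}\subset\mathcal N_u$ for every $u\in U_c$. Each point of the grid $d_1\mathbb Z^m$ has the same number $D$ of neighbors, and $D\tau_0/\tau=1-O(\ell^{-5})$. Superadditivity gives
$$
h_r(U_c)^2\ge\omega_r(c)\,\frac{D\tau_0}{\tau}\cdot\frac1D\sum_{c'\sim c}h_{r-1}(U_{c'})^2. \tag{10}
$$

The sets of cells within $R$ steps of the different $c_j$ are disjoint. By (9), one of these sets has total cost at most $CL_0$. Fix that $j$ and put $U=U_{c_j}$.

Let $\pi_t$ be the probability that the simple random walk for $\sim$, started at $c_j$, stays within $R$ steps of $c_j$ and is at $c_j$ at time $t$. For even $t\le R$, symmetry and the Cauchy–Schwarz inequality give $\pi_t\ge1/p$. Adding one stationary step gives $\pi_t\ge p^{-2}$ for all $t\le R$. Concatenating such loops gives
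$$\pi_t\ge p^{-2(1+k/R)}\ge e^{-CL_0}\qquad\text{for all }t\le k .$$

Iterate (10) along these walks. For $r_*<r\le k$,
$$
h_r(U)^2\ge e^{-4L_0}\,e^{-CL_0-\gamma k}\,(D\tau_0/\tau)^k\,\pi_{r-r_j}\ge e^{-C'L_0}.
$$
By Gram–Schmidt, the singular values of the matrix with columns $z_{r_*+1}|_U,\dots,z_k|_U$ have product at least $e^{-CkL_0}$. Each is at most $p^3$. So at most $CkL_0/L=CL/\ell$ of them are at most $2e^{-L}$.

Since $r_*=o(L)$, it follows that $\operatorname{rk}\{Z_k(v',U),2e^{-L}\}\ge k+1-L$. Finally, $\|Z_k(v,U)-Z_k(v',U)\|\le p^3e^{-2L}\le e^{-L}$, and Weyl's inequality completes the proof. $\square$

**Lemma 5.** *Assume that $\|\mathbf y(0)\|\le p$ and that $\|G^t\|\le p^{1+t/k}$ for all $t$. Let $(q,\kappa,\Theta)$ be either $(k,L,L)$ or $(0,0,\log p)$. Suppose $W'\subset\mathcal N_u$ for every $u\in U$, and let $v$ be a unit vector with $\operatorname{rk}\{Z_q(v,U),e^{-\Theta}\}\ge q+1-\kappa$. Then, for $\rho^{3\tau/2}\le\lambda\le1$,*
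$$
\operatorname{rk}(J_v,\lambda\rho^qe^{-C\Theta\ell})\ge\operatorname{rk}(K_{W'},\lambda)+q+1-2\kappa .
$$

*Proof.* Put $q'=q-\kappa$. There is a subspace $\mathcal S\subset\mathbb R^U$ of dimension $q'+1$ on which
$$\sum_{r\le q}\langle z_r,\xi\rangle^2\ge e^{-2\Theta}\|\xi\|^2 .$$
We make three choices.

- Let $\phi\in\mathcal S$ be a unit vector orthogonal to $z_r$ for all $r<q'$.
- Let $\mathcal S_1$ consist of the vectors in $\mathcal S$ orthogonal to $z_r$ for $q'<r\le q$. Its dimension is at least $q+1-2\kappa$.
- Let $\mathcal S_2=\mathbb R^{W'}\ominus E(W',\lambda)$. Its dimension is $\operatorname{rk}(K_{W'},\lambda)$.

For $\xi\in\mathcal S_1$ and $\psi\in\mathcal S_2$, perturb $(\mathbf y(0),A)$ in the direction $(\xi,\phi\psi^T)$. This direction respects the neighborhoods and has squared length $\|\xi\|^2+\|\psi\|^2$. By the product rule, its image $o$ under $J_v$ consists of the first $T$ coefficients of
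$$
F_\xi(\zeta)+\zeta F_\phi(\zeta)P_\psi(\zeta),\qquad\text{where } F_\xi(\zeta)=\sum_{r\ge0}\rho^r\langle z_r,\xi\rangle\zeta^r .
$$
Here $P_\psi$ is the polynomial with coefficient vector $K_{W'}\psi$, so $\|P_\psi\|\ge\lambda\|\psi\|$.

*Recovering $\xi$.* The second term has no coefficients of index at most $q'$. Those coefficients of $o$ come from $F_\xi$ alone, and so
$$
\|o\|\ge\rho^qe^{-\Theta}\|\xi\|. \tag{11}
$$

*Recovering $\psi$.* Write $F_\phi=(\rho\zeta)^{q'}F$. The $r$th coefficient of $F$ has modulus at most $\rho^rp^{2+r/k}$, so $|F|\le Cp^2$ on $|\zeta|\le\rho^{-1/2}$. Also $\max_{|\zeta|\le1}|F|\ge\|F\|\ge\rho^\kappa e^{-\Theta}$. Lemma 3, applied with a constant multiple of $\Theta$, gives
$$\|\zeta F_\phi P_\psi\|\ge\lambda\rho^qe^{-C\Theta\ell}\|\psi\| .$$

The $t$th coefficient of this series has modulus at most $t\rho^{t-1}p^{3+t/k}\|\psi\|$. The coefficients with $t\ge T$ thus have norm at most $\rho^{2\tau}e^{o(\tau)}\|\psi\|$. Since $\lambda\ge\rho^{3\tau/2}$, this is at most half of the lower bound above.

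The coefficients of $F_\xi$ with index in $(q',q]$ vanish. By (11), those with index above $q$ have norm at most $Cp^2\rho^q\|\xi\|\le Cp^2e^\Theta\|o\|$. Comparing the coefficients with index in $(q',T)$ gives
$$
\tfrac12\lambda\rho^qe^{-C\Theta\ell}\|\psi\|\le(1+Cp^2e^\Theta)\|o\|. \tag{12}
$$

By (11) and (12), after enlarging $C$, the least singular value of $J_v$ on a subspace of dimension $\dim\mathcal S_1+\dim\mathcal S_2$ exceeds $\lambda\rho^qe^{-C\Theta\ell}$. The min–max principle proves the lemma. $\square$
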